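# Fair Scores, Unfair Auctions: The Cost of Privately Auditing Ad Delivery One Ad at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Platform-supported auditing gives researchers differentially private histograms of the relevance scores assigned to a trial ad. For testing one ad's scores, privacy is known to cost only a constant factor in sample size. What a user sees, however, is decided by an auction among many ads. We ask what the same interface can establish about the auction's outcome.

We study inner-product relevance estimators, an auditor who may submit any ad embedding, and an ad that faces $m$ rivals in a $b$-bit auction. Our bounds are worst-case over populations and auctions, and the lower bounds use embedding dimension proportional to $m$. First, to guarantee a delivery gap of at most $1/3$ between two groups, the score gap that can be tolerated on all ads is $b^{-\Theta(\sqrt m)}$. Second, for fixed $m$ and $b\to\infty$, we find the exact limit of the worst delivery gap at tolerance $b^{-s}$, for every $s>0$ that is not an even integer. The limit is a staircase in $s$. Third, estimating the delivery gap within $1/3$ takes $O(1)$ participants without privacy. With a unit privacy budget and at most $m$ bins per histogram, it takes $\min\{b,m\}^{\Theta(\sqrt m)}$ participants, even for a fully adaptive auditor.

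## 1 Introduction

Imana, Korolova and Heidemann [10] propose that vetted auditors be allowed to query a platform's relevance estimator. The auditor uploads a trial ad and an audience, and receives a histogram of scores protected by differential privacy (DP). For testing whether two groups receive similar scores, their sample size bound with privacy is at most 6.34 times their bound without it.

The harm that motivates such audits is discriminatory *delivery*. An ad is delivered when it beats all of its rivals, so delivery depends on the joint distribution of many scores, while each query reports on one. The framework offers a possible way around this mismatch: the auditor chooses the trial content, and can submit ads that blend the competitors. This suggests two questions. *If every possible ad passes the audit, is delivery fair? And does privacy still cost a constant factor when delivery is what we want to measure?*

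We answer both for inner-product estimators, in the worst case over populations, auctions and embedding dimensions. Let $m$ be the number of rivals (sufficiently large), $b\ge3$ the auction's precision in bits, and $\gamma\in[2^{-m},1/3]$ the delivery gap of concern. Throughout,
$$k=\sqrt{m\ln(1/\gamma)}.$$

Our first contribution is to show that *fair scores certify fair delivery, but only at tolerance $b^{-\Theta(k)}$* (§3.1). The lower bound is an explicit construction in dimension $\lfloor m/2\rfloor$.

Our second contribution is to determine *exactly what a coarser audit guarantees* when $m$ is fixed and $b$ grows (§3.2). For odd $\kappa$, auditing all single ads at tolerance $b^{-s}$, with $\kappa-1<s<\kappa+1$, gives the same limiting guarantee as checking the joint law of every $\kappa$ head-to-head comparisons.

Our third contribution is to show that *the cost of privacy for auditing delivery is not a constant factor* (§4). With budget $\epsilon\le1$ and at most $m$ bins, the optimal sample size $n^*$ satisfies
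$$\ln n^*=\Theta\big(k\ln\min\{b,m/\epsilon\}+\ln(1/\epsilon)\big).$$
The lower bound allows adaptive ads, audiences and budgets, and it also holds for Gaussian noise.

## 2 Setup and Assumptions: From Scores to Delivery

### 2.1 Setup and Definitions

Each user has an embedding $u$ in a finite set $U\subset\mathbb Z^d$. The qualified members of two demographic groups have distributions $\mu$ and $\nu$ on $U$. An ad has an embedding $v\in\mathbb R^d$, and its relevance score is an increasing function of $\langle v,u\rangle$. The users who score above a threshold therefore form a halfspace. We use the distribution-function form of the fairness gap of [10], maximized over all ads.

**Definition 2.1 (Score gap).** $FG(\mu,\nu)=\max_H|\mu(H)-\nu(H)|$, where $H$ ranges over halfspaces.

A target ad $v_0$ competes with rivals $v_1,\dots,v_m$. Its *margin* against rival $j$ is
$$z_j(u)=\langle v_0-v_j,u\rangle+\beta_j,$$
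where $\beta_j$ accounts for bids. The target is delivered on the set $W=\{u: z_j(u)>0\text{ for all }j\}$. Ranking by $\text{bid}\times e^{\langle v,u\rangle}$ has this form.

The auction has *precision $b$* if all margins on $U$ lie in $\mathbb Z+\frac12$ and have magnitude at most $q=2^b$. For integer ad embeddings, the half-integer offset only records how ties are broken.

**Definition 2.2 (Certifying tolerance).** The *delivery gap* is $DG=\mu(W)-\nu(W)$. Let $\alpha^*(m,b,\gamma)$ be the supremum of those $\alpha$ for which $FG\le\alpha$ implies $|DG|\le\gamma$, for all groups and all auctions with $m$ rivals and precision $b$.

**Definition 2.3 (Private audit).** The auditor recruits $n$ independent participants from each group and makes finitely many adaptive queries. Query $t$ specifies a trial ad, at most $|Y|$ bins that are intervals of its score, an audience, and a charge $\epsilon_t$. The answer depends on the data only through the audience members' bins, and is $\epsilon_t$-DP with respect to changing one member's bin. On every transcript, the queries that include any given participant have total charge at most $\epsilon$.

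Let $n^*(m,b,\gamma,\epsilon)$ be the least $n$ such that every auction with $m$ rivals and precision $b$ has an audit that, for all $\mu,\nu$, estimates $DG$ within $\gamma$ with probability at least $2/3$.

We write $c,C$ for positive absolute constants that may change from line to line. For $s\in\{\pm1\}^m$, let $\chi_S(s)=\prod_{j\in S}s_j$. The *weight* of a polynomial $\sum_Sp_S\chi_S$ is $\sum_S|p_S|$.

### 2.2 Assumptions

**Trial ads.** Our upper bounds require trial ads that are linear combinations of the competing ads. Our lower bounds hold even if the auditor knows the auction and can submit any vector.

**Dimension.** The upper bounds hold in every dimension. The lower bounds use $d=\lfloor m/2\rfloor$ in Theorems 1 and 3, and $d=m$ in Theorem 2.

### 2.3 Background on Polynomials

Let $\mathrm{AND}_m$ be the indicator of the all-ones point of $\{\pm1\}^m$. Let $\deg_\eta(\mathrm{AND}_m)$ be the least degree of a polynomial that is within $\eta$ of it everywhere.

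**Fact 2.1** ([6]; see also [4, 5]). *For $0<\eta\le1/3$,*
$$\deg_\eta(\mathrm{AND}_m)=\Theta\big(\min\{m,\sqrt{m\ln(1/\eta)}\}\big).$$
*By linear programming duality, there are two distributions on $\{\pm1\}^m$ that agree on every set of fewer than $\deg_\eta(\mathrm{AND}_m)$ coordinates and whose expectations of $\mathrm{AND}_m$ differ by more than $2\eta$.*

We need the following standard consequence.

**Lemma 2.2.** *For $2^{-m}\le\gamma\le1/3$, some polynomial $p$ of degree $O(k)$ and weight $2^{O(k)}$ is within $\gamma/4$ of $\mathrm{AND}_m$.*

*Proof.* Symmetrize an optimal approximation, of degree $r=O(k)$ with $r\le m$. This gives $p=P(w)$, where $w=\sum_j(1-s_j)/2$ and $|P|\le2$ on $\{0,\dots,m\}$. Newton's formula with step $\ell=\lfloor m/r\rfloor$ reads
$$P(w)=\sum_{i\le r}\Delta_\ell^iP(0)\binom{w/\ell}{i},\qquad|\Delta^i_\ell P(0)|\le2^{i+1}.$$
Weight is submultiplicative, and $w/\ell$ has weight at most $2r$. So the $i$th binomial has weight at most $\binom{2r+i-1}{i}\le 2^{3r}$. ∎

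## 3 Fair Scores Certify Fair Delivery Only at Very Small Tolerance

### 3.1 Result: The Certifying Tolerance

**Theorem 1.** *There is an absolute constant $m_0$ such that for all $m\ge m_0$, $b\ge3$ and $2^{-m}\le\gamma\le1/3$,*
$$b^{-Ck}\le\alpha^*(m,b,\gamma)\le b^{-ck}.$$

We first show that a small score gap controls products of a few comparisons. We then construct two groups for which this control is essentially all that an audit provides.

**Lemma 3.1.** *Let $\sigma$ be a finitely supported signed measure of total mass zero on $\{z\in\mathbb R^r:\frac12\le|z_j|\le q\text{ for all }j\}$. If $|\sigma(H)|\le D$ for every halfspace $H$, then*
$$\Big|\int\prod_{j=1}^r\operatorname{sign}z_j\,d\sigma\Big|\le C^r\,b^{2\lfloor r/2\rfloor}D.$$

We prove this in Appendix A.

For the construction, put $d=\lfloor m/2\rfloor$, $J=\lfloor q/3\rfloor\ge2$, $a=J-\frac12$ and $U=\{-2J,\dots,2J\}^d$. The *box auction* has two rivals per coordinate, with margins $a-u_i$ and $a+u_i$. If $m$ is odd, we duplicate one rival. This auction has precision $b$, and the target wins exactly when $|u_i|<a$ for all $i$.

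Users will sit at a roughly log-uniform distance from the walls of the box. Let $X$ take each value $x\in\{\frac12,\frac32,\dots,J-\frac12\}$ with probability proportional to $1/x$, and let $\varphi(\xi)=\mathbb Ee^{\mathrm i\xi X}$.

**Lemma 3.2.** *With $\Lambda=\sqrt{1+cb}$, every real $\xi$ satisfies*
$$(\operatorname{Re}\varphi(\xi))^2+\Lambda^2(\operatorname{Im}\varphi(\xi))^2\le1.$$

We prove this in Appendix B. The right side is exactly 1, which lets us multiply over coordinates without a loss exponential in $d$. Write $\hat\sigma(\xi)=\sum_u\sigma(u)e^{\mathrm i\langle\xi,u\rangle}$.

**Lemma 3.3.** *In the parameter range of Theorem 1, the box auction has groups $\mu,\nu$ with $DG>2\gamma$ such that $\sigma=\mu-\nu$ satisfies $\sup_\xi|\hat\sigma(\xi)|\le2b^{-ck}$.*

*Proof.* Take the two distributions $\pi_1,\pi_2$ on $\{\pm1\}^d$ from Fact 2.1 with $\eta=\gamma$. Let $\kappa=\deg_\gamma(\mathrm{AND}_d)$, so $\kappa\ge ck$.

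To draw from $\mu$ or $\nu$, draw $s$ from $\pi_1$ or $\pi_2$ respectively. Then set
$$u_i=\pm(a-s_iX_i),$$
with independent fair signs and independent copies $X_i$ of $X$. We have $|u_i|<a$ exactly when $s_i=1$. Hence $DG>2\gamma$, after ordering the groups suitably.

Given $s_i$, the characteristic function of $u_i$ at $\xi_i$ is $A_i+s_iB_i$, where
$$A_i=\cos(a\xi_i)\operatorname{Re}\varphi(\xi_i),\qquad B_i=\sin(a\xi_i)\operatorname{Im}\varphi(\xi_i).$$
Cauchy–Schwarz and Lemma 3.2 give $|A_i|+\Lambda|B_i|\le1$. Expand $\prod_i(A_i+s_iB_i)$ in the characters $\chi_S$. The terms with $|S|<\kappa$ cancel between the two groups, so
$$|\hat\sigma(\xi)|\le2\sum_{|S|\ge\kappa}\prod_{i\in S}|B_i|\prod_{i\notin S}|A_i|\le2\Lambda^{-\kappa}\prod_i(|A_i|+\Lambda|B_i|)\le2\Lambda^{-\kappa}.$$
Finally, $\ln\Lambda\ge c\ln b$ for $b\ge3$. ∎

The next lemma passes from Fourier coefficients to trial ads. It uses the classical bound on integer threshold weights [12].

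**Lemma 3.4.** *There is an integer $M$ with $\ln M=O(m^2b)$ such that every halfspace $H$ can be written on the box auction's set $U$ as*
$$1_H(u)=\sum_{x\in\mathbb Z_M}c_xe^{2\pi\mathrm ix\langle w,u\rangle/M},\qquad w\in\mathbb Z^d,\quad\sum_x|c_x|\le K_0:=2+\ln M.$$

*Proof.* Consider the system $\langle w,u\rangle-t\ge1$ on $H\cap U$ and $\langle w,u\rangle-t\le-1$ on $U\setminus H$. It is feasible and has full column rank, so it has a vertex. By Cramer's rule, a multiple of that vertex is an integer solution with entries of magnitude at most $(d+1)!\,q^{d+1}$.

Take $M=2d(d+1)!\,q^{d+2}+1$, so that $|\langle w,u\rangle|<M/2$ on $U$. Membership in $H$ then says that $\langle w,u\rangle$ lies in an interval of $\mathbb Z_M$. The Fourier coefficients of an interval satisfy $|c_0|\le1$ and $|c_x|\le1/(2|x|)$ for $0<|x|<M/2$. ∎

*Proof of Theorem 1.* For the groups of Lemma 3.3, Lemma 3.4 gives $FG\le2K_0b^{-ck}$, while $DG>2\gamma$. Since $k\ge\sqrt m$, the factor $2K_0$ can be absorbed into the exponent when $m\ge m_0$. This proves the right inequality.

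For the left inequality, take any auction and let $p$ be as in Lemma 2.2. Halfspaces in the margins pull back to halfspaces in $u$. Applying Lemma 3.1 to each monomial of $p$ therefore gives
$$\big|\mathbb E_\mu\,p(\operatorname{sign}z)-\mathbb E_\nu\,p(\operatorname{sign}z)\big|\le b^{Ck}\,FG.\tag{1}$$
Thus $|DG|\le\gamma/2+b^{Ck}FG$. Since $1/\gamma\le e^k$, a score gap of $b^{-C'k}$ suffices. ∎

### 3.2 Result: What a Coarser Audit Guarantees

For a fixed number of rivals we can give an exact answer. It applies to any delivery rule $f:\{\pm1\}^m\to[0,1]$ that shows the target with probability $f(\operatorname{sign}z)$. One example is a feed that shows the top three ads.

Let $B_\kappa(f)$ be the largest difference in $\mathbb Ef$ between two distributions on $\{\pm1\}^m$ that agree on every set of at most $\kappa$ coordinates.

**Theorem 2.** *Fix $m$, a rule $f$, an odd integer $\kappa\ge1$, and $s\in(\kappa-1,\kappa+1)$. Let $G_b$ be the supremum of $|\mathbb E_\mu f-\mathbb E_\nu f|$ over auctions with $m$ rivals and precision $b$, and over groups with $FG\le b^{-s}$. Then*
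$$\lim_{b\to\infty}G_b=B_\kappa(f).$$

The proof is in Appendix C.

As an example, $B_1(\mathrm{AND}_m)=1-1/m$. To attain this value, let the target beat all rivals for a $1-1/m$ fraction of the first group, and lose to all of them for the rest. In the second group, let it lose to exactly one uniformly chosen rival. Conversely, if the first group's delivery rate is $x$, a union bound shows that the second group's is at least $1-m(1-x)$. So the gap is at most $\min\{x,(m-1)(1-x)\}\le1-1/m$.

With three rivals and large $b$, tolerance $b^{-1.9}$ therefore allows an ad to reach two thirds of one group and nobody in the other. Tolerance $b^{-2.1}$ forces the gap to tend to zero.

## 4 Sample Size Required for Auditing Delivery with Privacy

Theorem 1 limits one criterion, namely that each ad's score gap be small. An auditor could instead combine several queries about the same participants. Without privacy this works well. Querying the ads $v_0-v_j$ on one-person audiences reveals who receives the target, so $O(1/\gamma^2)$ participants suffice. We now determine the cost with privacy.

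**Theorem 3.** *There is an absolute constant $m_0$ such that for $m\ge m_0$, $b\ge3$, $2^{-m}\le\gamma\le1/3$, $0<\epsilon\le1$ and $2\le|Y|\le m$,*
$$\ln n^*(m,b,\gamma,\epsilon)=\Theta\big(k\ln\min\{b,m/\epsilon\}+\ln(1/\epsilon)\big),$$
*with absolute implied constants. The upper bound is attained by non-adaptive two-bin Laplace histograms.*

The lower bound uses only two consequences of Definition 2.3:

* **(P1)** Changing one member's bin changes the law of answer $t$ by $\chi^2$-divergence at most $2\epsilon_t^2$.
* **(P2)** For each participant, $\sum_t\epsilon_t^2\le\epsilon^2$, summing over the queries that include that participant.

Pure DP gives (P1) because a likelihood ratio with mean 1 and values in $[e^{-\epsilon_t},e^{\epsilon_t}]$ has variance at most $(e^{\epsilon_t}-1)(1-e^{-\epsilon_t})\le 2\epsilon_t^2$. Suitably scaled Gaussian noise with sum-of-squares accounting also satisfies both conditions.

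**Lemma 4.1.** *Consider the box auction with $|Y|\le m$, and let $\sigma=\mu-\nu$ satisfy $\sup|\hat\sigma|\le D$. Under (P1) and (P2), switching one participant's law from $\mu$ to $\nu$ changes the law of the transcript by total variation at most*
$$\sum_{r\ge1}\min\{1,\,2DK^r\}\,\frac{(\sqrt2\,\epsilon)^r}{\sqrt{r!}},\qquad K=(mb)^{C}.$$

*Proof.* We expand the likelihood ratio by the number of queries that interact. Low-order terms are small because $\hat\sigma$ is small. High-order terms are small because of privacy.

**The expansion.** By convexity we may fix the other participants and the auditor's coins. Set $\epsilon_t=0$ for queries that omit our participant. Let $Q$ be the law of the transcript when this participant has a fixed embedding $u_0$. All expectations below are under $Q$.

Let $1+\zeta_t(u)$ be the conditional likelihood ratio of answer $t$ for embedding $u$ against $u_0$. As a function of $u$, $\zeta_t$ is constant on each bin of query $t$. Given the past, $\zeta_t(u)$ has mean zero and variance at most $2\epsilon_t^2$.

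Let $e_{r,t}$ be the $r$th elementary symmetric polynomial in $\zeta_1,\dots,\zeta_t$, so that
$$e_{r,t}=e_{r,t-1}+\zeta_te_{r-1,t-1}.$$
Write $e_r$ for its final value. The transcript's likelihood ratio is $\sum_re_r(u)$. Since $\sigma(U)=0$, the total variation is at most
$$\tfrac12\sum_{r\ge1}\mathbb E\Big|\sum_ue_r(u)\sigma(u)\Big|.\tag{2}$$

**A martingale bound.** Suppose a seminorm on signed measures satisfies
$$\mathbb E\big[\|\tau+\zeta_t\tau'\|^2\mid\text{past}\big]\le\|\tau\|^2+\lambda\epsilon_t^2\|\tau'\|^2\tag{3}$$
for all $\tau,\tau'$ determined by the past. We claim that
$$\mathbb E\|e_r\sigma\|^2\le\|\sigma\|^2(\lambda\epsilon^2)^r/r!.\tag{4}$$

Let $\rho_t=\epsilon^2-\sum_{i\le t}\epsilon_i^2$. This is nonnegative by (P2), and it is determined before answer $t$. Put
$$V_t=\sum_{j=0}^r\|e_{j,t}\sigma\|^2\,\frac{(\lambda\rho_t)^{r-j}}{(r-j)!}.$$
For $x,y\ge0$ and $i\ge1$ we have $x^i/i!+yx^{i-1}/(i-1)!\le(x+y)^i/i!$. Using this with $x=\lambda\rho_t$ and $y=\lambda\epsilon_t^2$, inequality (3) shows that $V_t$ is a supermartingale. Its initial value is the right side of (4), and its final value is at least $\|e_r\sigma\|^2$. This proves the claim.

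**First choice of seminorm.** For fixed $u$, the seminorm $|\tau(u)|$ satisfies (3) with $\lambda=2$. We apply (4), take square roots, and sum over $u$. The $r$th expectation in (2) is then at most $2(\sqrt2\epsilon)^r/\sqrt{r!}$.

**Second choice of seminorm.** List the real and imaginary parts of $\hat\tau(2\pi y/M)$ for $y\in\mathbb Z_M^d$. Let $\|\tau\|$ be the $\ell^{P}$ norm of this list, with $P=\ln(2M^d)\ge2$. Then $|\tau(U)|\le\|\tau\|$ and $\|\sigma\|\le eD$.

Multiplying $\tau$ by a character of $\mathbb Z_M^d$ permutes the list. Multiplying it by a complex scalar $c_x$ scales the norm by at most $2|c_x|$. Lemma 3.4 therefore gives $\|1_H\tau\|\le2K_0\|\tau\|$. A bin is a difference of two halfspaces, so
$$\mathbb E\big[\|\zeta_t\tau'\|^2\mid\text{past}\big]\le2\epsilon_t^2(4K_0|Y|)^2\|\tau'\|^2.$$

For real vectors and $P\ge2$, the function $F=\|\cdot\|_P^2$ satisfies [8]
$$F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+(P-1)F(y).$$
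The linear term has conditional mean zero. Hence (3) holds with $\lambda=2K^2$ for any $K\ge4K_0|Y|\sqrt P$, and $K=(mb)^C$ suffices.

By (4), the $r$th expectation in (2) is at most $eDK^r(\sqrt2\epsilon)^r/\sqrt{r!}$. Taking the smaller of the two bounds for each $r$ proves the lemma. ∎

*Proof of Theorem 3, lower bound.* Take $\mu,\nu$ from Lemma 3.3, with $D=2b^{-c_1k}$. An accurate audit distinguishes the pair of groups $(\mu,\mu)$ from the pair $(\mu,\nu)$. Switching participants one at a time gives $n\Delta\ge1/3$, where $\Delta$ is the bound in Lemma 4.1.

Let $r_0=\lfloor c_1k\ln b/(2\ln K)\rfloor$. For $m\ge m_0$,
$$r_0=\Theta\big(k\ln b/\ln(mb)\big)\quad\text{and}\quad r_0\ge m^{1/3}.$$
The terms of $\Delta$ with $r\le r_0$ sum to at most $C\epsilon\,b^{-c_1k/2}$. Since $r!\ge(r/e)^r$, the remaining terms sum to at most $(\epsilon/m)^{cr_0}$. Hence
$$\ln n\ge c\min\big\{k\ln b+\ln(1/\epsilon),\ r_0\ln(m/\epsilon)\big\}-C.$$

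The first entry of the minimum is at least the claimed expression. The second is always at least $\ln(1/\epsilon)$. It is also $\Omega(k\ln(m/\epsilon))$ when $b\ge m$, and $\Omega(k\ln b)$ when $b<m$. So both entries have at least the claimed order. The additive constant is absorbed because $k\ge\sqrt{m_0}$. ∎

*Proof of Theorem 3, upper bound.* Let $p$ be as in Lemma 2.2. It suffices to estimate $\mathbb E\,p(\operatorname{sign}z)$ within $\gamma/4$ in each group, with probability $5/6$. An unbiased per-participant estimator with variance $V$ does this with $O(1+V/\gamma^2)$ participants, and $1/\gamma\le e^k$.

A two-bin Laplace histogram on a one-person audience, with charge $\epsilon'\le1$, gives an unbiased estimate of $1_H(u)$ with second moment $O(1/\epsilon'^2)$. We use it in two ways.

**One blended ad per participant.** Inequality (1) holds with halfspaces in the margins alone. Linear programming duality then gives, on $U$,
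$$p(\operatorname{sign}z)=c_0+\sum_{i\ge1}c_i1_{H_i},\qquad\sum_{i\ge1}|c_i|\le b^{Ck},$$
where each $H_i$ thresholds a linear combination of the competing ads. Draw $i$ with probability proportional to $|c_i|$, query $H_i$ with charge $\epsilon$, and reweight. This gives $V\le b^{O(k)}/\epsilon^2$.

**Several comparisons per participant.** Draw a monomial $S$ with probability proportional to $|p_S|$. Estimate each $\operatorname{sign}z_j$, $j\in S$, with charge $\epsilon/|S|$. Multiply the estimates and reweight. The noises are independent, so the estimator is unbiased, and $V\le(m/\epsilon)^{O(k)}$.

The better of these two audits meets the claimed bound. ∎

## 5 Related Work

**Auditing and Fairness under Competition:** Our interface and fairness gap come from Imana et al. [10]. Their constant-factor result concerns one ad's scores, and ours do not contradict it. Dwork and Ilvento [9] and Chawla et al. [7] show that components that are fair in isolation can be unfair when they compete. Ravfogel et al. [13] show that a multiclass linear model can reveal an attribute hidden from binary linear models. We quantify how small the gap for binary tests must be to prevent such an effect, and how many participants are needed to detect it privately.

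**Recovering Distributions from Projections:** The closest mathematical antecedent is due to Zaitsev [17]. He constructs planar distributions whose projections are all arbitrarily close, even in total variation, while their distribution functions differ by $1/2$. Theorem 2 recovers the value $1/2$ for two rivals. For the gap $FG$, it also locates the tolerance at which such examples disappear, and it treats every $m$ and every rule. Bobkov and Götze [3] give positive results for transport distance, which does not control sharp comparisons.

**Polynomial Methods:** The quantity $B_\kappa$ is from bounded indistinguishability [4]. Composing a dual polynomial with a gadget, as in Lemma 3.3, follows the pattern matrix method [15]. A tolerance bound of $2^{-\Omega(\sqrt m)}$ could also be derived from Razborov's theorem on set disjointness [14], so we do not claim that exponent as new. Lemmas 3.1 and 3.2 supply the tight dependence on precision, uniformly in $m$. Converting Fourier representations into halfspaces goes back to Barron [2]. Polynomial approximation was used for private release of conjunctions by Thaler et al. [16].

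**Privacy with Separated Attributes:** McGregor et al. [11] and Amorino and Gloter [1] prove lower bounds when each release reads a fixed block of attributes. A trial ad reads all coordinates, in a direction chosen adaptively, so the product structure they use is absent. Lemma 4.1 uses a Fourier norm in its place.

## 6 Implications and Future Work

The obstacle can be removed by changing what the platform reports. Suppose it runs the auction for each participant and releases a noisy count of the target's wins. The Laplace mechanism then needs only $O(1/\gamma^2+1/(\gamma\epsilon))$ participants, for any $m$ and $b$. An interface meant to certify delivery should therefore add its noise after the auction.

Our results have three limitations. First, they are worst-case, and we do not claim that deployed embeddings resemble our constructions. Second, Theorems 1 and 3 determine exponents only up to constant factors. Third, when $d$ is much smaller than $m$, our lower bounds apply only with $2d$ in place of $m$ and need not match the upper bounds. That regime is open.

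## 7 Conclusion

For inner-product estimators with unrestricted trial ads, fair scores do imply fair delivery, at a worst-case tolerance of $b^{-\Theta(\sqrt m)}$ for a constant gap. Measuring delivery through private per-ad histograms likewise requires a sample exponential in $\sqrt m$ in the worst case. A private report of the auction's outcome avoids this cost.

## References

1. C. Amorino, A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416.
2. A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
3. S. Bobkov, F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.
4. A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
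5. A. Bogdanov, N. Mande, J. Thaler, C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.
6. H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
7. S. Chawla, C. Ilvento, M. Jagadeesan. Multi-category fairness in sponsored search auctions. arXiv:1906.08732.
8. L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 2010.
9. C. Dwork, C. Ilvento. Fairness under composition. *ITCS*, 2019.
10. B. Imana, A. Korolova, J. Heidemann. Having your privacy cake and eating it too: Platform-supported auditing of social media algorithms for public interest. *PACM HCI* 7 (CSCW1), 2023.
11. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.
12. S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.
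13. S. Ravfogel, Y. Goldberg, R. Cotterell. Log-linear guardedness and its implications. *ACL*, 2023.
14. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.
15. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
16. J. Thaler, J. Ullman, S. Vadhan. Faster algorithms for privately releasing marginals. *ICALP*, 2012.
17. A. Yu. Zaitsev. Non-stability of the inversion of the Radon transform. *Zap. Nauchn. Sem. POMI* 216, 1994; *J. Math. Sci.* 88, 1998.

## A Bounding Products of Comparisons

We prove Lemma 3.1.

**An oscillatory integral.** Let $T$ be $\sin$ or $\cos$, and let $g$ be $C^1$ with $g$ and $g'$ bounded. If $T=\cos$, assume also that $g$ is integrable. Then
$$\Big|\int T(e^v)g(v)\,dv-T(0)\int_{-\infty}^0g\Big|\le|g(0)|+\int e^{-|v|}\big(|g|+|g'|\big)\,dv,\tag{5}$$
where the subtracted term is absent for $T=\sin$. On $v<0$ this follows from $|T(e^v)-T(0)|\le e^v$. On $v>0$, write $T(e^v)=e^{-v}\frac d{dv}T_1(e^v)$, with $T_1'=T$ and $|T_1|\le1$, and integrate by parts.

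**A smooth sign function.** Fix a smooth odd function $\vartheta_0$, supported on $1\le|z|\le2$, with $\int_0^\infty\vartheta_0(z)\,dz/z=1$. Put
$$\vartheta(z)=\int_I\vartheta_0(e^sz)\,ds,\qquad I=[-\ln q,\ln4].$$
Then $\vartheta(z)=\operatorname{sign}z$ for $\frac12\le|z|\le q$.

Sine inversion gives $\vartheta_0(z)=\int\sin(e^yz)\psi(y)\,dy$, where
$$\psi(y)=\frac2\pi e^y\int_0^\infty\vartheta_0(x)\sin(e^yx)\,dx.$$
The function $\psi$ and its derivatives decay exponentially at $-\infty$, and faster than any exponential at $+\infty$. Hence $\vartheta(z)=\int\sin(e^yz)h(y)\,dy$ with $h=\psi*1_I$, and
$$\|h\|_1\le Cb,\qquad\|h'\|_1\le2\|\psi\|_1,\qquad\|h''\|_1\le2\|\psi'\|_1.$$

**Reduction to single scores.** The product $\prod_j\sin a_j$ is an average, over $\eta\in\{\pm1\}^r$, of terms $\pm T(\sum_j\eta_ja_j)$. Here $T=\cos$ for even $r$, and $T=\sin$ for odd $r$. Substituting $y_j=x_j+s$, with $x_r=0$, gives
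$$\prod_j\vartheta(z_j)=\int_{\mathbb R^{r-1}}\mathbb E_\eta\Big[\pm\Phi_x\Big(\sum_j\eta_je^{x_j}z_j\Big)\Big]dx,$$
where
$$\Phi_x(t)=\int T(e^st)g_x(s)\,ds,\qquad g_x(s)=\prod_jh(x_j+s).$$
Since $\sigma$ has total mass zero, every $w$ satisfies
$$\Big|\int\Phi_x(\langle w,z\rangle)\,d\sigma\Big|=\Big|\int\Phi_x'(t)\,\sigma\{\langle w,z\rangle>t\}\,dt\Big|\le D\|\Phi_x'\|_1.$$

**Bounding the variation.** The function $\Phi_x$ is even or odd, and
$$\frac d{dy}\Phi_x(e^{-y})=\int T(e^v)g_x'(v+y)\,dv.$$
Apply (5) to $g_x'(\cdot+y)$ and integrate over $y$. This yields
$$\|\Phi_x'\|_1\le2\big(T(0)\|g_x\|_1+3\|g_x'\|_1+2\|g_x''\|_1\big).$$

Finally, integrate over $x$. The term $\|g_x\|_1$ integrates to $\|h\|_1^r\le(Cb)^r$, and it appears only for even $r$. In the other two terms at least one factor $h$ is differentiated, so they contribute at most $r^2C^rb^{r-1}$. Enlarging $C$ proves the lemma. ∎

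## B The Log-Uniform Distance

We prove Lemma 3.2. Both squares in the statement are even and $2\pi$-periodic, so we may take $0<\xi\le\pi$. Let $Z=\sum_x1/x$ be the normalizing constant, so $Z\ge cb$. Put $\omega=\min\{1,J\xi\}$.

**The imaginary part is small.** We have $Z\operatorname{Im}\varphi=\sum_x\sin(x\xi)/x$. Each term has magnitude at most $\xi$. So the whole sum has magnitude at most $J\xi$, and the terms with $x\le1/\xi$ contribute at most $1+\pi$.

The partial sums of $\sin(x\xi)$ equal $\sin^2(j\xi/2)/\sin(\xi/2)$, which lies in $[0,\pi/\xi]$. By Abel summation, the terms with $x>1/\xi$ contribute at most $\pi$. Thus
$$|\operatorname{Im}\varphi|\le C\omega/Z.$$

**The modulus is below one.** Let $X'$ be an independent copy of $X$, and let $N=\lfloor J/2\rfloor\ge J/3$. The smallest $\lceil J/2\rceil$ values of $X'$ carry at least half its mass, and every value of $X$ has probability at least $1/(JZ)$. So $\Pr[|X-X'|=l]\ge1/(JZ)$ for $1\le l\le N$. Therefore
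$$1-|\varphi|^2=\mathbb E\big[1-\cos(\xi(X-X'))\big]\ge\frac1{JZ}\sum_{l=1}^N(1-\cos l\xi)\ge\frac{c\,\omega^2}{Z}.$$
For the last step, if $N\xi\le\pi$ we use $1-\cos t\ge2t^2/\pi^2$ on $[0,\pi]$. Otherwise we use $\sum_{l\le N}\cos l\xi\le\pi/(2\xi)<N/2$.

Together, the two estimates give $1-|\varphi|^2\ge cZ(\operatorname{Im}\varphi)^2$, which implies the lemma. ∎

## C Proof of the Staircase

We prove Theorem 2. Implied constants in this appendix may depend on $m$.

**Upper bound.** Since $\kappa$ is odd, Lemma 3.1 shows that the two groups' expectations of $\chi_S(\operatorname{sign}z)$ differ by $O(b^{\kappa-1-s})=o(1)$ whenever $|S|\le\kappa$. Any subsequential limits of the two sign distributions therefore agree on all sets of at most $\kappa$ coordinates. Hence $\limsup G_b\le B_\kappa(f)$.

**Construction.** If $\kappa\ge m$, then $B_\kappa(f)=0$ and we are done. Otherwise take $\pi_1,\pi_2$ attaining $B_\kappa(f)$. For large $b$, choose a smooth $h:\mathbb R\to[0,1]$ supported on $[\frac12\ln q,\ln(q-1)]$, with $|h'|,|h''|\le C$ and $Z:=\int h\ge cb$.

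In group $i$, draw the signs of $z\in\mathbb R^m$ from $\pi_i$. Independently, draw each $\ln|z_j|$ with density $h/Z$. The gap in $\mathbb Ef$ is exactly $B_\kappa(f)$.

Given its sign $\pm1$, the variable $z_j$ has density $\omega_0\pm\omega_1$, where
$$\omega_0(z)=\frac{h(\ln|z|)}{2Z|z|},\qquad\omega_1(z)=\frac{h(\ln|z|)}{2Zz}.$$
Both have $L^1$ norm 1. The difference between the groups is
$$\sum_{|S|\ge\kappa+1}c_S\;\omega_1^{\otimes S}\otimes\omega_0^{\otimes S^c},\qquad|c_S|\le2.$$

**The score gap.** Put $r=\kappa+1$, which is even, and let $\omega=\omega_1^{\otimes r}$. We claim that $|\omega(H)|=O(b^{-r})$ for every halfspace $H=\{\langle w,z\rangle>t\}$. Fixing all but $r$ coordinates in each term above, with those $r$ chosen in $S$, then gives a score gap of $O(b^{-r})$.

The Fourier transform of $\omega_1$ is
$$\hat\omega_1(\xi)=\mathrm i\operatorname{sign}(\xi)F(-\ln|\xi|)/Z,\qquad F(y)=\int\sin(e^v)h(v+y)\,dv.$$
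By (5), $F$ and $F'$ are bounded by absolute constants. Since $r$ is even, $\hat\omega$ is real. Since $\omega$ has total mass zero, the Dirichlet integral for the sign function gives
$$\omega(H)=-\frac1\pi\int_0^\infty\sin(\rho t)\,\hat\omega(\rho w)\,\frac{d\rho}\rho.$$

This vanishes if $t=0$ or some $w_j=0$. Otherwise the substitution $\rho|t|=e^v$ turns it into
$$\pm\frac{1}{\pi Z^r}\int\sin(e^v)\prod_{j=1}^rF\big(\ln|t/w_j|-v\big)\,dv,$$
which is $O(Z^{-r})$ by (5). This proves the claim.

**Rounding.** Round each $z_j$ to the nearest point of $\mathbb Z+\frac12$, and set $u_j=z_j-\frac12$. This preserves all signs and gives an auction of precision $b$ in dimension $m$.

Fix a halfspace, and consider the coordinate with the largest $|w_j|$. Condition on the signs and on the other coordinates. Rounding changes membership only if this coordinate lies in an interval of length $m$, and its conditional density is $O(q^{-1/2})$.

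Therefore $FG=O(b^{-\kappa-1}+2^{-b/2})$, which is at most $b^{-s}$ for large $b$. So $G_b\ge B_\kappa(f)$ for all large $b$. ∎
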